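# A Sharp Iteration Threshold for Orthogonal Least Squares with Positive Signals in Generalized Hybrid Dictionaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a generalized hybrid dictionary of order $r$, every Gaussian column carries a random bias from an $r$-dimensional subspace. On numerical evidence, Mukhopadhyay, Vashishtha and Chakraborty proposed running Orthogonal Least Squares (OLS) for $2K$ iterations to recover a $K$-sparse signal in such an $M\times N$ dictionary. We determine how far this number can be lowered for positive signals of bounded dynamic range, measured without noise by the unnormalized columns and chosen independently of them. The order $r\ge2$ and the bias strength are fixed, while $K$, $N/K$ and $M/(K\ln(N/K))$ tend to infinity. The threshold is $(1+c_r)K$ iterations, with an explicit $c_r>0$, however fast $M$ grows. We have $c_2\approx0.0328$, $c_r<1/4$ and $c_r\to1/4$. Thus $5K/4$ iterations suffice for every fixed order, and no smaller multiple of $K$ does. If also $M/(K\ln N)\to\infty$, we find the sharp number of dummy columns that a warm start needs for recovery in $K$ iterations. It is linear in $K$.

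## I. Introduction

Compressed sensing recovers a vector $x\in\mathbb R^N$ with $K$ nonzero entries from $M$ linear measurements $y=\Phi x$. Orthogonal Matching Pursuit (OMP) [1] and OLS [2] do so by selecting one column of $\Phi$ per iteration. They need at least $K$ iterations, and each column selected outside the support adds one more.

Much is known when the columns are nearly orthogonal. For Gaussian dictionaries, $O(K\ln N)$ measurements allow recovery of a fixed signal in $K$ iterations [3], [4]. Under a restricted isometry condition, a constant multiple of $K$ iterations suffices [5], and for OMP the multiple can be taken to be $2.8$ [6]. Kim, Wang and Shim [7] found the isometry constant at which $K$ iterations of OLS can fail. Su [8] located the first wrong selection when Gaussian measurements are scarce.

Soussen et al. [9] studied OLS on hybrid dictionaries, in which each Gaussian column is shifted by a random multiple of one fixed vector. Mukhopadhyay, Vashishtha and Chakraborty [10] extended this model to $r$ bias directions. They argued that correct selections decorrelate the remaining columns, and they reported good recovery after $2K$ iterations. For Gaussian dictionaries they also introduced a warm start with one dummy column. They did not bound the number of iterations in hybrid dictionaries. Isometry results do not supply a bound, because the Gram matrix of $K$ hybrid columns has an eigenvalue of order $K$.

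Other work on correlated columns gives specially designed examples. Foster, Karloff and Thaler [11] construct a bad instance for OLS. Chen et al. [12] construct a factor model in which OMP needs $3K/2$ iterations and OLS needs $K$. Closest to our mechanism, Kapetanios, Sarafidis and Ventouri [13] exhibit four variables among which a wrong one wins the first step because of its large factor loading. Kelner et al. [14] handle latent factors with a different algorithm, a rescaled Lasso. None of these works counts the wrong selections of OLS in the model of [10].

### A. Main Objectives

We show how far the iteration budget and the warm start of [10] can be taken. The order $r\ge2$ and the bias strength are fixed, and $K$, $N/K$ and $M/(K\ln(N/K))$ tend to infinity. In the first three results the signal is positive, has bounded dynamic range, multiplies the unnormalized columns and is independent of them.

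- We compute the limit of the number of wrong selections divided by $K$, with or without a warm start (Theorem V.1). Without one, the limit is positive, even when the bias is weak and $M$ is arbitrarily large.
- We show that $2K$ can be lowered to $(1+c_r+o(1))K$ and no further, and that $\sup_r(1+c_r)=5/4$ (Corollary V.1).
- When also $M/(K\ln N)\to\infty$, we find the number of dummy columns at which recovery in exactly $K$ iterations sets in (Theorem VI.1).
- For equal coefficients on the normalized columns, we prove a linear lower bound whose constant also approaches $1/4$ (Theorem VII.1).

The wrong selections arise because columns with the largest biases explain the common component of $y$ better than typical true columns do. The same preference for extreme points appears in Elfving's theory of optimal designs [15]. The main difficulty is to prove that OLS keeps the $r$ bias directions in balance. We do this with a relative energy argument, a technique familiar from uniqueness proofs for evolution problems such as [16], together with Proschan's peakedness inequality [17].

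## II. Description of OLS

### A. Notation

- $S$ is the support of $x$. Indices in $S$ are *true*, and the other indices in $\{1,\dots,N\}$ are *wrong*.
- $P_Q^\perp$ projects onto the orthogonal complement of the columns indexed by $Q$.
- $\mathbf 1$ is the all-ones vector in $\mathbb R^r$, and $\bar u=\langle\mathbf 1,u\rangle/r$.
- $\|\cdot\|$ is the Euclidean norm, the operator norm or the total variation norm, according to the argument.
- $\partial^+g(t)=\limsup_{t'\downarrow t}(g(t')-g(t))/(t'-t)$. A continuous function with $\partial^+g\le0$ on an interval is nonincreasing there, so Gronwall's inequality holds for this derivative.
- $c$ and $C$ are positive constants that do not depend on $K$, $M$ or $N$.

### B. OLS algorithm

A warm start draws $D\ge0$ independent *dummy* columns from the distribution of the dictionary and treats them as already selected. Ordinary OLS has $D=0$. The modification in [10, Sec. V] has $D=1$. It also adds a multiple of the dummy column to $y$, which changes no residual.

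Let $Q_0$ be the set of dummy indices. For $k=0,1,\dots$, put $\rho_k=P_{Q_k}^\perp y$ and stop if $\rho_k=0$. Otherwise form $Q_{k+1}$ by adding the smallest index that attains

$$\hat h_k=\max_{j\notin Q_k}\frac{|\langle\phi_j,\rho_k\rangle|}{\|P_{Q_k}^\perp\phi_j\|}.$$

We call this ratio the *score* of $j$. With $\hat R_k=\|\rho_k\|^2/K$,

$$\hat R_{k+1}=\hat R_k-\hat h_k^2/K. \tag{1}$$

The output is the least squares fit on the selected columns. Let $W$ be the number of wrong indices selected before OLS stops.

## III. Random Measurement Ensembles

**Definition 1** ([10]). A generalized hybrid dictionary of order $r$ and strength $T>0$ has, before normalization, the columns

$$\phi_j=TAu_j+n_j.$$

Here $A\in\mathbb R^{M\times r}$ is fixed and has orthonormal columns, $u_j$ is uniform on $[0,1]^r$, and $n_j\sim\mathcal N(0,I_M/M)$. All these random vectors are independent.

Normalizing the columns does not change the scores. As in the recovery procedure of [10, Sec. VII], we refer the coefficients to the original columns, so that $y=\sum_{i\in S}x_i\phi_i$. Section VII below treats the other convention. Our assumptions are as follows.

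- **(A1)** The order $r\ge2$ and the strength $T$ are fixed. The quantities $K$, $N/K$ and $M/(K\ln(N/K))$ tend to infinity, and $D/K\to\alpha\in[0,\infty)$.
- **(A2)** The signal is deterministic, its nonzero entries lie in a fixed interval $[1,B]$, and their empirical law converges to that of a random variable $X$.

Let $u$ be uniform on $[0,1]^r$ and independent of $X$. Write $\nu$ for the law of $(X,u)$ and $\ell$ for the law of $(0,u)$. Let $F$ and $f$ be the distribution function and density of $\bar u$. The density is log-concave, symmetric about $1/2$ and at most $r$. It satisfies

$$f(1-z)=r^rz^{r-1}/(r-1)!\qquad(0\le z\le1/r). \tag{2}$$

The answer is expressed through $\sigma_r=\mathbb E\bar u^2=\frac14+\frac1{12r}$ and

$$\gamma_r(z)=z\,\mathbb E[\bar u;\ \bar u\le1-z]-\mathbb E[\bar u^2;\ \bar u>1-z],$$

$$c_r=\max_{z\ge0}\gamma_r(z),\qquad \Gamma(\eta)=\mathbb E\,\gamma_r(X/\eta),\qquad \Gamma^*=\sup_{\eta>0}\Gamma(\eta).$$

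By (2), $\gamma_r(z)=z/2-O(z^r)$ as $z\to0$. Since $r\ge2$, it follows that $0<\Gamma^*\le c_r$.

**Lemma III.1.** Under (A1) and (A2) there is a sequence $\epsilon_K\to0$ such that the following hold with probability tending to one.

- **(G1)** For every set $J$ of at most $D+4K$ indices, the Gram matrix of $[A,(n_j)_{j\in J}]$ is within $\epsilon_K$ of the identity.
- **(G2)** The measures $K^{-1}\sum_{i\in S}\delta_{(x_i,u_i)}$, $K^{-1}\sum_{j\in Q_0}\delta_{(0,u_j)}$ and $(N-K)^{-1}\sum_{j\text{ wrong}}\delta_{(0,u_j)}$ are within $\epsilon_K$ of $\nu$, $\alpha\ell$ and $\ell$, respectively, in the bounded Lipschitz metric.

*Proof.* For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+z$ of $\sqrt p$, except with probability $2e^{-z^2/2}$ [18]. Apply this to $\sqrt M(n_j)_{j\in J}$ and to $\sqrt M(A^{\mathsf T}n_j)_{j\in J}$. There are $\exp(O(K\ln(N/K)))$ sets $J$, so a union bound gives (G1) with error $O(\sqrt{K\ln(N/K)/M})$. Property (G2) is the law of large numbers. ∎

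From now on we fix an arbitrary sequence of realizations satisfying (G1) and (G2), and argue deterministically. To identify a limit, it suffices to identify it along a further subsequence of every subsequence.

## IV. Properties of Projected Hybrid Dictionaries

Apart from (A1), (G1), (G2) and $x_i\in[1,B]$, this section uses only two properties of $\nu$. Its $u$-marginal is uniform, and it is invariant under permutations of the coordinates of $u$. Put

$$m_1=\int x\bar u\,d\nu,\qquad m_2=\int x^2\,d\nu,$$

so that $\int xu\,d\nu=m_1\mathbf 1$.

### A. Correlations with the residual

We drop the index $k$ and define

$$\hat\theta=TA^{\mathsf T}\rho,\qquad \hat V=\frac1K\sum_{j\in Q}u_ju_j^{\mathsf T},\qquad \hat s=\frac1K\sum_{i\in S\setminus Q}x_iu_i.$$

Write $\rho=\sum_{j\in S\cup Q}z_j\phi_j$, where $z_j=x_j$ for all $j\notin Q$, and put $e_j=\langle n_j,\rho\rangle-z_j$. Then

$$\langle\phi_j,\rho\rangle=z_j+\langle u_j,\hat\theta\rangle+e_j. \tag{3}$$

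For $k\le2K$, (G1) gives

$$K\hat R=(1+o(1))\Big(T^2\Big\|\sum_jz_ju_j\Big\|^2+\sum_jz_j^2\Big). \tag{4}$$

In this range, therefore, $\rho=0$ exactly when $S\subseteq Q$. The selected columns are independent by (G1), so the output is then $x$. Hence, if $W\le K$, recovery takes exactly $K+W$ iterations.

**Lemma IV.1.** The following hold uniformly over $k\le2K$ with $\rho_k\ne0$.

(a) For every set $J$ of at most $K$ indices, $\sum_{j\in J\cup S\cup Q}e_j^2=o(K\hat R)$.

(b) $\hat V\hat\theta=\hat s+o(\hat R^{1/2})$, and $\hat R=K^{-1}\sum_{S\setminus Q}x_i^2+\langle\hat s,\hat\theta\rangle+o(\hat R^{1/2})$.

(c) $\hat h\ge c\max(1,\hat R)$, and $\hat R_k\le CK/k$.

(d) For $j\notin Q$,
$$1-o(1)\le\|P_Q^\perp\phi_j\|\le1+o(1)+T\|P_Q^\perp Au_j\|.$$
If $\hat V\succeq cI$, then $\|P_Q^\perp A\|=o(1)$. If $\hat R=O(1)$, then $\|P_Q^\perp A\mathbf 1\|=o(1)$.

*Proof.* (a) Let $E=[A,(n_j)_{j\in J\cup S\cup Q}]$ and $\zeta=(T\sum z_ju_j,\ z)$, so that $\rho=E\zeta$. The $e_j$ are coordinates of $(E^{\mathsf T}E-I)\zeta$. Now use (G1) and (4).

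(b) The left side of (3) vanishes for $j\in Q$. Hence
$$K(\hat s-\hat V\hat\theta)=\sum_jz_ju_j+\sum_{j\in Q}e_ju_j.$$
This is $o(K\hat R^{1/2})$ by (4), (a) and the Cauchy–Schwarz inequality. For the second formula, substitute (3) into
$$K\hat R=\langle y,\rho\rangle=\sum_{i\in S\setminus Q}x_i\langle\phi_i,\rho\rangle.$$

(c) The columns have bounded norms, so the last identity gives $K\hat R\le C\hat h\sum_{S\setminus Q}x_i$. This sum is at most $BK$. It is also at most $2K\hat R$, by (4) and $x_i\ge1$. This proves the bound on $\hat h$. By (1), $1/\hat R$ then grows by at least $c/K$ per iteration, as in the usual greedy rate argument [19].

(d) The lower bound follows from (G1), since $n_j$ has coefficient one in $P_Q^\perp\phi_j$. The upper bound is the triangle inequality.

Suppose $\hat V\succeq cI$, and let $\xi\in\mathbb R^r$ be a unit vector. The numbers $b_j=\langle u_j,\hat V^{-1}\xi\rangle/K$ satisfy $\sum_Qb_ju_j=\xi$ and $\sum_Qb_j^2=O(1/K)$. Thus $TP_Q^\perp A\xi=-P_Q^\perp\sum_Qb_jn_j=o(1)$.

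Finally, $y/K=Tm_1A\mathbf 1+o(1)$ by (G1) and (G2). Applying $P_Q^\perp$ proves the last assertion. ∎

We will often use the following consequence of (a). If $\hat R=O(1)$, then every set of at least $cK$ indices contains one with $e_j=o(1)$.

### B. The limiting path

For $0\le t\le2$, place mass $1/K$ at $(x_j,u_j)$ for every index selected in the first $\lfloor tK\rfloor$ iterations. Keep the true and the wrong indices in two separate measures, and freeze both if OLS stops. By the Arzelà–Ascoli theorem, along a subsequence they converge weakly, for every $t$, to measures $\mu_t$ and $\omega_t$. These are nondecreasing in $t$ and Lipschitz in total variation, and $\mu_t\le\nu$. Put

$$w_t=\|\omega_t\|,\qquad \pi_t=\mu_t+\omega_t+\alpha\ell,\qquad t_*=\sup\{t\le2:\mu_t\ne\nu\}\ge1.$$

For $t<t_*$ we have $\|\mu_t\|+w_t=t$. Let $\mathcal I=[0,t_*)$ if $\alpha>0$, and $\mathcal I=(0,t_*)$ if $\alpha=0$.

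**Lemma IV.2.** For $t\in\mathcal I$, the matrix $V_t=\int uu^{\mathsf T}d\pi_t$ is positive definite.

*Proof.* See Appendix A. ∎

Consider the concave quadratic

$$\mathcal L_t(\theta)=m_2+2m_1\langle\mathbf 1,\theta\rangle-\int(x+\langle u,\theta\rangle)^2\,d\pi_t.$$

For $t\in\mathcal I$, its maximizer $\theta_t$ and maximum $R_t$ are continuous in $t$. They satisfy

$$V_t\theta_t=\int xu\,d(\nu-\mu_t),\qquad R_t=\int x\,(x+\langle u,\theta_t\rangle)\,d(\nu-\mu_t). \tag{5}$$

Put $\tau_t=\langle\mathbf 1,\theta_t\rangle$ and

$$h_t=\max\Big\{\max_{u\in[0,1]^r}\langle u,\theta_t\rangle,\ \operatorname*{ess\,sup}_{\nu-\mu_t}\,(x+\langle u,\theta_t\rangle)\Big\}.$$

The two entries correspond to the best wrong column and the best remaining true column. Note that $h_t\ge\max(0,\tau_t)$.

**Lemma IV.3.** If $k/K\to t\in\mathcal I$, then $\hat\theta_k\to\theta_t$, $\hat R_k\to R_t$ and $\liminf\hat h_k\ge h_t$. Moreover,

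$$\partial^+R_t\le-h_t^2\qquad(t\in\mathcal I). \tag{6}$$

*Proof.* We have $\hat V\to V_t\succ0$ and $\hat s\to V_t\theta_t$. Lemma IV.1(b) gives $\hat R\le C+o(\hat R^{1/2})$, so $\hat R$ is bounded. It then gives the first two limits.

Take $\beta$ below the essential supremum in the definition of $h_t$. The open set $\{x+\langle u,\theta_t\rangle>\beta\}$ has positive $(\nu-\mu_t)$-measure, so it contains at least $cK$ unselected true indices. One of them has $e_j=o(1)$. By (3) and Lemma IV.1(d), its score is at least $\beta-o(1)$. The same argument applies to wrong indices near any point of the cube, because $N/K\to\infty$ leaves at least $K$ of them unselected. Hence $\liminf\hat h_k\ge h_t$.

By (1) and Fatou's lemma, $R_{t'}\le R_t-\int_t^{t'}h_s^2\,ds$ for $t<t'$ in $\mathcal I$. The function $h_t$ is lower semicontinuous, since $\theta_t$ is continuous and $\mu_t$ is continuous in total variation. This proves (6). ∎

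### C. Unequal weights on the bias coordinates

Proschan's theorem [17] implies the following. Let $Y_1,\dots,Y_r$ be independent with a common symmetric log-concave density, and let $p$ be a probability vector. Then $|\sum_l p_lY_l|$ is stochastically at least as large as $|r^{-1}\sum_l Y_l|$.

**Lemma IV.4.** Let $u$ be uniform on $[0,1]^r$, let $\theta\in\mathbb R^r$, and put $\tau=\langle\mathbf 1,\theta\rangle$.

(a) The variable $\langle u,\theta\rangle-\tau/2$ is symmetric. Its absolute value is stochastically at least as large as $|\tau\bar u-\tau/2|$.

(b) If all $\theta_l>0$ and $\lambda=\prod_l(r\theta_l/\tau)$, then $\lambda\le1$ and
$$\mathbb P(\langle u,\theta\rangle\le\lambda\tau v)\le F(v)\qquad(0\le v\le1).$$

*Proof.* See Appendix B. ∎

## V. Analysis of OLS in Generalized Hybrid Dictionaries

We now use the independence of $X$ and $u$, so that $m_1=\mathbb EX/2$. The aim is to show that $\theta_t$ remains a multiple of $\mathbf 1$. Symmetry of the ensemble does not imply this, since a small imbalance could be amplified by later selections.

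### A. The rearranged path

Let $\chi_t\in[0,1]$ be the density of $\mu_t$ with respect to $\nu$. Define $v_t(x)\in[0,1]$ by

$$1-F(v_t(x))=\int\chi_t(x,u)\,du.$$

Let $\mu_t^\circ$ be the restriction of $\nu$ to $\{\bar u>v_t(x)\}$, and put

$$\pi_t^\circ=\mu_t^\circ+w_t\delta_{(0,\mathbf 1)}+\alpha\ell.$$

For each coefficient value, this rearrangement keeps the selected mass but moves it to the largest values of $\bar u$. It moves all wrong selections to the corner $\mathbf 1$. The measures $\pi_t^\circ$ are nondecreasing in $t$ and have the same mass as $\pi_t$.

Define $\mathcal L_t^\circ$ by replacing $\pi_t$ with $\pi_t^\circ$ in $\mathcal L_t$. Let $R_t^\circ$ be the maximum of $\mathcal L_t^\circ(\tau\mathbf 1/r)$ over $\tau$. It is attained at

$$\tau_t^\circ=\frac{\int x\bar u\,d(\nu-\mu_t^\circ)}{\int\bar u^2\,d\pi_t^\circ}>0.$$

Put

$$h_t^\circ=\max\Big\{\tau_t^\circ,\ \operatorname*{ess\,sup}_{\nu-\mu_t^\circ}(x+\tau_t^\circ\bar u)\Big\},\qquad \Delta_t=R_t-R_t^\circ.$$

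The functions $\tau_t^\circ$ and $\Delta_t$ are continuous on $\mathcal I$.

**Lemma V.1.** On each compact subinterval of $\mathcal I$ there is a constant $C$ such that

$$\|\theta_t-\tau_t^\circ\mathbf 1/r\|^2+\int(1-\bar u)\,d\omega_t+\|\mu_t-\mu_t^\circ\|^2\le C\Delta_t \tag{7}$$

and $\partial^+\Delta_t\le C\Delta_t$.

*Proof.* On the subinterval, $V_t\succeq cI$ and $\tau_t^\circ\ge c$, while $\theta_t$, $\tau_t^\circ$ and $h_t^\circ$ are bounded. We omit the index $t$.

*Step 1: proof of (7).* Put $\theta^\circ=\tau^\circ\mathbf 1/r$. The measures $\mu$ and $\mu^\circ$ have the same $x$-marginal, so

$$\begin{aligned}\Delta={}&(\theta-\theta^\circ)^{\mathsf T}V(\theta-\theta^\circ)+(\tau^\circ)^2\int(1-\bar u^2)\,d\omega\\&+\int\big[(x+\tau^\circ\bar u)^2-(x+\tau^\circ v(x))^2\big]\,d(\mu^\circ-\mu).\end{aligned}$$

The measure $\mu^\circ-\mu$ has the sign of $\bar u-v(x)$. Since $x\ge1$, the last integral is at least
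$$2\tau^\circ\int|\bar u-v(x)|\,d|\mu^\circ-\mu|.$$
Now $|\mu^\circ-\mu|\le\nu$ and $f\le r$. Hence the strip $|\bar u-v(x)|\le\|\mu^\circ-\mu\|/(4r)$ carries at most half the mass of $|\mu^\circ-\mu|$. The integral is therefore at least $c\|\mu^\circ-\mu\|^2$, and (7) follows.

*Step 2: $\tau\ge\tau^\circ-C\Delta$.* Write $\theta=\tau\mathbf 1/r+\psi$ with $\psi\perp\mathbf 1$. By (7), $\|\psi\|^2\le C\Delta$. The inner product of the first equation in (5) with $\mathbf 1/r$ reads

$$\tau\int\bar u^2\,d\pi+\int\bar u\langle u,\psi\rangle\,d\pi=\int x\bar u\,d(\nu-\mu).$$

By permutation symmetry, $\bar u\langle u,\psi\rangle$ integrates to zero against $\mu^\circ+\alpha\ell$. Also $|\langle u,\psi\rangle|=|\langle\mathbf 1-u,\psi\rangle|\le r(1-\bar u)\|\psi\|$. So the middle integral is bounded in absolute value by

$$C\|\psi\|\Big(\|\mu-\mu^\circ\|+\int(1-\bar u)\,d\omega\Big)\le C\Delta.$$

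Rearrangement can only increase $\int\bar u^2\,d\pi$ and decrease $\int x\bar u\,d(\nu-\mu)$. The claim follows from the formula for $\tau^\circ$.

*Step 3: $h\ge h^\circ-C\Delta$.* Since $h\ge0$ and $h^\circ$ is bounded, we may assume that $\Delta$ is below a small constant. Then (7) gives $\theta_l\ge c$ for all $l$. Since $\sum_l\psi_l=0$,

$$\lambda=\prod_l(1+r\psi_l/\tau)\ge1-C\|\psi\|^2\ge1-C\Delta.$$

For almost every $x$ with $v(x)>0$, the measure $(1-\chi(x,u))\,du$ has mass $F(v(x))$ and density at most one. It is carried by the set $\{\langle u,\theta\rangle\le h-x\}$. The distribution function of $\langle u,\theta\rangle$ is strictly increasing on $[0,\tau]$, so Lemma IV.4(b) and Step 2 give

$$h\ge x+\lambda\tau v(x)\ge x+\tau^\circ v(x)-C\Delta.$$

Together with $h\ge\tau\ge\tau^\circ-C\Delta$, this proves the claim.

*Step 4: the differential inequality.* For $t'>t$, the measure $\pi_{t'}^\circ-\pi_t^\circ$ has mass $t'-t$. It is carried by the set where $0\le x+\tau_t^\circ\bar u\le h_t^\circ$. Thus

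$$R_{t'}^\circ\ge\mathcal L_{t'}^\circ(\tau_t^\circ\mathbf 1/r)\ge R_t^\circ-(t'-t)(h_t^\circ)^2.$$

By (6) and Step 3, $\partial^+\Delta\le(h^\circ)^2-h^2\le C\Delta$. ∎

### B. The first iterations

When $\alpha=0$, the constant in Lemma V.1 is not controlled as $t\downarrow0$. A separate argument is needed there.

**Lemma V.2.** If $\alpha=0$, then $\Delta_t=0$ for all sufficiently small $t>0$.

*Proof.* For $\eta>0$ let

$$\Lambda(\eta)=m_2+2m_1\eta-\mathbb E\big((X+\eta\bar u)^2-\eta^2\big)_+.$$

Evaluating $\mathcal L_t^\circ$ at $\eta\mathbf 1/r$ gives

$$R_t\ge R_t^\circ\ge\Lambda(\eta)-\eta^2t. \tag{8}$$

By (2), for $\eta\ge rB$ we have
$$\Lambda(\eta)=m_2+2m_1\eta-a_1\eta^{1-r}-a_2\eta^{-r}$$
with constants $a_1,a_2>0$. In particular, (8) shows that $R_t\to\infty$ as $t\downarrow0$. In this range of $\eta$, the function $\kappa(\eta)=\Lambda'(\eta)/(2\eta)$ is positive and has a negative derivative. Put $G(\eta)=\Lambda(\eta)-\eta^2\kappa(\eta)$. Differentiation gives $G'=-\eta^2\kappa'>0$ and

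$$G(\eta)=\mathbb E[X(X+\eta\bar u);\ X+\eta\bar u\le\eta]=m_2+m_1\eta-O(\eta^{1-r}).$$

We claim that there is an $\eta_0$ such that, for every $\eta\ge\eta_0$,

$$h_t\le\eta\quad\Longrightarrow\quad R_t\le G(\eta). \tag{9}$$

Let $\varphi(z)=z$ on $[0,\eta]$ and $\varphi(z)=0$ elsewhere. If $h\le\eta$, then $\tau\le\eta$, and (5) gives $R\le\mathbb E[X\varphi(X+\langle u,\theta\rangle)]$. For a given $x$, put $b=x+\tau/2$ and
$$q(z)=\tfrac12\big(\varphi(b+z)+\varphi(b-z)\big).$$
By symmetry, $\mathbb E\varphi(x+\langle u,\theta\rangle)=\mathbb E\,q(|\langle u,\theta\rangle-\tau/2|)$. There are two cases.

- Suppose $\tau\le\eta-2$. Then $q\le\max(b,\eta/2)\le x+\eta/2-1$. Hence $R\le m_2+m_1\eta-\mathbb EX$. This is at most $G(\eta)$ for large $\eta$, because $r\ge2$.
- Suppose $\eta-2<\tau\le\eta$. Then $\eta/2\le b\le\eta$. The function $q$ equals $b$ on $[0,\eta-b]$ and $(b-z)_+/2$ beyond it, so it is nonincreasing. Lemma IV.4(a) gives
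$$R\le\mathbb E[X\varphi(X+\tau\bar u)]=m_2+m_1\tau-\mathbb E[X(X+\tau\bar u);\ X+\tau\bar u>\eta].$$
The last event forces $1-\bar u\le B/\tau$. By (2), the derivative of the last expectation with respect to $\tau$ is $O(\eta^{1-r})$. For large $\eta$ the right side therefore increases on $[\eta-2,\eta]$, and its value at $\tau=\eta$ is $G(\eta)$.

This proves (9).

For small $t$ we have $R_t>G(\eta_0)$. Define $\eta_t>\eta_0$ by $G(\eta_t)=R_t$. Then (9) gives $h_t\ge\eta_t$. The derivative of $\kappa\circ G^{-1}$ at $R_t$ is $-\eta_t^{-2}$, so (6) yields $\partial^+(t-\kappa(\eta_t))\le0$. Integrating from an initial time that tends to zero, and using $\kappa>0$, we get $t\le\kappa(\eta_t)$. By (8),

$$R_t=\Lambda(\eta_t)-\eta_t^2\kappa(\eta_t)\le\Lambda(\eta_t)-\eta_t^2t\le R_t^\circ\le R_t.\qquad∎$$

### C. The number of wrong selections

**Theorem V.1.** Under (A1) and (A2),

$$\frac WK\longrightarrow w^*:=(\Gamma^*-\alpha\sigma_r)_+\qquad\text{in probability}.$$

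With probability tending to one, OLS first recovers $x$ at iteration $K+W$.

*Proof.* If $\alpha>0$, then $\mathcal L_0=\mathcal L_0^\circ$ is strictly concave and permutation invariant, so $\Delta_0=0$. If $\alpha=0$, Lemma V.2 applies. In both cases, Lemma V.1 and Gronwall's inequality give $\Delta_t=0$ throughout $\mathcal I$. By (7), $\theta_t=\tau_t\mathbf 1/r$ with $\tau_t>0$, and

$$w_t+\alpha\sigma_r=\frac1{\tau_t}\int x\bar u\,d(\nu-\mu_t)-\int\bar u^2\,d\mu_t. \tag{10}$$

Let $H_\eta=\{(x,u):1\le x\le\eta(1-\bar u)\}$. For fixed $\tau_t$, the right side of (10) decreases when $\mu_t$ is enlarged. It equals $\Gamma(\tau_t)$ when $\nu-\mu_t$ is the restriction of $\nu$ to $H_{\tau_t}$.

*Only the best scores are selected.* Suppose that $x+\tau_t\bar u\le h'<h_t$ on a measurable set $H$, where $h'\ge0$. For $t'>t$,

$$R_{t'}\ge\mathcal L_{t'}(\theta_t)\ge R_t-(t'-t)h_t^2+(h_t^2-h'^2)\,(\pi_{t'}-\pi_t)(H).$$

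Comparison with (6) gives

$$\partial^+\pi_t(H)=0. \tag{11}$$

*Upper bound.* If $h_t=\tau_t$, then $\nu-\mu_t$ is carried by $H_{\tau_t}$, and (10) gives $w_t+\alpha\sigma_r\le\Gamma^*$. Thus

$$w_t+\alpha\sigma_r>\Gamma^*\quad\Longrightarrow\quad h_t>\tau_t. \tag{12}$$

Whenever $w_t>w^*$, we may therefore apply (11) to $H=\{x=0\}$ and obtain $\partial^+w_t=0$. Since $w_t$ is continuous and $w_0=0$, we have $w_t\le w^*$ on $\mathcal I$.

Next, $\gamma_r(z)\le z(1-z)_+\le1/4$. So $t_*\le1+w^*\le5/4$, and hence $\mu_{t_*}=\nu$. By (5), both $\tau_t$ and $R_t$ tend to zero as $t\uparrow t_*$.

*Lower bound.* Suppose $w^*>0$, and take any $\eta$ with $\Gamma(\eta)>\alpha\sigma_r$. By (10), $\tau_t$ tends to $m_1/(\alpha\sigma_r)\in(0,\infty]$ as $t\downarrow0$. This limit exceeds $\eta$, because $\Gamma(\eta)\le m_1/\eta$. So there is a first time $t_1\in\mathcal I$ with $\tau_{t_1}=\eta$.

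On $H_\eta$ we have $1-\bar u\ge1/\eta$. Hence, for $0<t<t_1$ and $(x,u)\in H_\eta$,

$$x+\tau_t\bar u\le\tau_t-(\tau_t-\eta)(1-\bar u)\le\tau_t-(\tau_t-\eta)/\eta<h_t.$$

By (11), $\mu_{t_1}(H_\eta)=0$. Equation (10) now gives $w_{t_1}+\alpha\sigma_r\ge\Gamma(\eta)$. Taking the supremum over $\eta$ shows that $w_t\to w^*$ as $t\uparrow t_*$.

*The last iterations.* By (1) and Lemma IV.1(c), each of the first $2K$ iterations lowers $\hat R$ by at least $c/K$. For $t$ close to $t_*$, OLS therefore stops within $C(R_t+o(1))K$ iterations after iteration $\lfloor tK\rfloor$, and before iteration $2K$. Thus

$$w_t\le\liminf W/K\le\limsup W/K\le w_t+CR_t.$$

Letting $t\uparrow t_*$ proves the theorem. ∎

**Corollary V.1.** Assume (A1) with $D=0$, and let $\varepsilon>0$.

(a) For every sequence of deterministic signals with nonzero entries in $[1,B]$, OLS recovers $x$ within $(1+c_r+\varepsilon)K$ iterations with probability tending to one.

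(b) If the nonzero entries are equal, the probability of recovery within $(1+c_r-\varepsilon)K$ iterations tends to zero.

(c) We have $0<c_r<1/4$ for all $r\ge2$, and $c_r\to1/4$ as $r\to\infty$. Hence $5/4$ is the smallest multiple of $K$ that suffices for these signals at every fixed order.

*Proof.* For (a), pass to a subsequence on which (A2) holds and use $\Gamma^*\le c_r$. For (b), $X$ is constant, so $\Gamma^*=c_r$.

For (c), positivity was shown in Section III. The function $\gamma_r$ is continuous, vanishes at zero and equals $-\sigma_r$ for $z\ge1$. On $(0,1)$ it is strictly below $z(1-z)$. So $c_r<1/4$. As $r\to\infty$, $\bar u\to1/2$ in probability, so $\gamma_r(z)\to z/2$ for every $z<1/2$. ∎

**Remark 1.** With $v=1-z$, we have $\gamma_r'(z)=\int_0^vsf(s)\,ds-vf(v)$. This changes sign once on $(0,1)$, because $sf(s)$ is log-concave. For $r\le4$ the sign change lies in the range of (2), where $\gamma_r$ is a polynomial. For example,
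$$\gamma_2(z)=\tfrac12z-2z^2+\tfrac23z^3+\tfrac13z^4\qquad(0\le z\le\tfrac12).$$
Maximizing these polynomials gives the following rounded values. They do not depend on $T$.

| $r$ | 2 | 3 | 4 | $r\to\infty$ |
|---|---|---|---|---|
| $c_r$ | 0.0328 | 0.0680 | 0.0900 | $1/4$ |
| $c_r/\sigma_r$ | 0.112 | 0.245 | 0.332 | $1$ |

## VI. Support Recovery with a Warm Start

By Theorem V.1, one dummy column, or any $o(K)$ of them, leaves the limiting fraction of wrong selections unchanged. A linear number can remove the wrong selections entirely.

**Theorem VI.1.** Assume (A1) and (A2).

(a) If $\alpha<\Gamma^*/\sigma_r$, then $\mathbb P(W=0)\to0$.

(b) If $\alpha>\Gamma^*/\sigma_r$ and $M/(K\ln N)\to\infty$, then $\mathbb P(W=0)\to1$.

For equal coefficients the threshold is $c_r/\sigma_r$, which tends to one as $r\to\infty$.

*Proof.* Part (a) follows from Theorem V.1.

For (b) we use the device of Tropp and Gilbert [3]. Run OLS with the wrong columns deleted. The residuals of this run are independent of the wrong columns. By a Gaussian tail bound, with probability tending to one,
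$$|\langle n_j,\rho\rangle|\le C\|\rho\|\sqrt{\ln N/M}$$
for all wrong $j$ and all these residuals. Add this property to (G1) and (G2).

The actual run agrees with the restricted run until its first wrong selection. By Lemma IV.3 at $t=0$, $\|\rho_k\|^2\le\|\rho_0\|^2=O(K)$. So, up to and including that selection, $e_j=o(1)$ uniformly over wrong $j$.

Suppose that along a subsequence the first wrong selection occurs at iteration $k+1$, with $k/K\to t\in[0,1]$. Here $w^*=0$, so $t_*=1$.

If $t<1$, then (3) and Lemma IV.1(d) bound every wrong score by $\tau_t+o(1)$. But $\liminf\hat h_k\ge h_t>\tau_t$ by Lemma IV.3 and (12).

If $t=1$, then $\hat s\to0$ and $\hat V\succeq cI$, so $\hat\theta\to0$. Every wrong score is then $o(1)$, while $\hat h_k\ge c$. Both cases are contradictions. ∎

**Remark 2.** Suppose that a fixed subset containing a fraction $g\in[0,1)$ of the support is supplied to OLS in advance. Its columns act as dummy columns for the rest of the signal, with $\alpha=g/(1-g)$. Assume equal coefficients, (A1) and $M/(K\ln N)\to\infty$. Then the threshold for finishing without an error is $g=c_r/(c_r+\sigma_r)$, which tends to $1/2$ as $r\to\infty$. So the decorrelation described in [10] does not by itself prevent wrong selections. This remark concerns a prescribed subset, and not the law of OLS conditioned on its own early success.

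## VII. Signals on Normalized Columns

If the coefficients multiply the normalized columns, then $X$ and $u$ become dependent and the rearrangement of Section V does not apply. We obtain a lower bound in this case, but not the exact constant.

**Theorem VII.1.** Assume (A1) with $D=0$, and let $y=\sum_{i\in S}\phi_i/\|\phi_i\|$ for a deterministic support $S$. There is a constant $c'_{r,T}>0$ such that
$$\mathbb P\big(W\ge(c'_{r,T}-\varepsilon)K\big)\to1\qquad\text{for every }\varepsilon>0.$$
For each fixed $T$, these constants can be chosen so that $c'_{r,T}\to1/4$ as $r\to\infty$.

*Proof.* By (G1), $\|\phi_i\|^2=1+T^2\|u_i\|^2+o(1)$ uniformly in $i$. After multiplying $y$ by a constant, its coefficients on the unnormalized columns lie in some interval $[1,B]$. Property (G2) holds with $\nu$ the law of $(X,u)$, where $X$ is proportional to $(1+T^2\|u\|^2)^{-1/2}$. Section IV applies to this $\nu$.

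By (5),
$$R_t-m_2\le m_1\sum_l(\theta_{t,l})_+\le m_1h_t.$$
Together with (6), this gives $R_t\le m_2+m_1^2/t$ for $0<t<1$. On the other hand, put $Y=tx/m_1+\bar u$. Evaluating $\mathcal L_t$ at $m_1\mathbf 1/(tr)$ gives

$$R_t\ge m_2+\frac{m_1^2}t-\frac{m_1^2}{t^2}\int(Y^2-1)\,d\mu_t.$$

Hence $\int(Y^2-1)\,d\mu_t\ge0$. For every $\beta\in(0,1)$ it follows that

$$w_t=t-\|\mu_t\|\ge t-\nu\{Y^2>1-\beta\}-\frac1\beta\int(Y^2-1)_+\,d\nu. \tag{13}$$

Let $c'_{r,T}$ be the supremum of the right side over $0<t<1/4$ and $0<\beta<1$. Since $\liminf W/K\ge w_t$, it is a valid lower bound.

For $\beta=t\to0$, both subtracted terms in (13) are $O(t^r)$ by (2). Thus $c'_{r,T}>0$.

For the limit in $r$, note that $Y$ does not depend on the scale of $X$. Take $X^2=(1+rT^2/3)/(1+T^2\|u\|^2)$. By Hoeffding's inequality and $X^2\le1+rT^2/3$, we have $X\to1$ in $L^2$ as $r\to\infty$. So $m_1\to1/2$ and $Y\to2t+1/2$ in $L^2$. For fixed $t<1/4$ and small fixed $\beta$, both subtracted terms in (13) tend to zero. ∎

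## VIII. Conclusion

In generalized hybrid dictionaries of fixed order at least two, and under (A1) and (A2), ordinary OLS selects a linear number of wrong columns however many measurements are taken. For these signals the budget of $2K$ iterations proposed in [10] can be lowered to $(1+c_r+o(1))K$ and no further. The best budget that serves every fixed order is $5K/4$. A warm start restores recovery in $K$ iterations only when it uses a linear number of dummy columns.

We have not treated signals with mixed signs, noisy measurements, or a fixed ratio $M/(K\ln(N/K))$. The exact constant for coefficients on normalized columns also remains open.

## Appendix A: Proof of Lemma IV.2

If $\alpha>0$, then $V_t\succeq\alpha\,\mathbb E[uu^{\mathsf T}]\succ0$. Let $\alpha=0$. The $u$-marginal of $\mu_t$ is absolutely continuous, so it suffices to prove that $\mu_t\ne0$ for all $t\in(0,1)$.

Suppose that $\mu_t=0$, so that only $o(K)$ true indices are selected in the first $tK$ iterations. Fix $\varepsilon\in(0,t)$. The following estimates are uniform over $\varepsilon K\le k\le tK$.

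By Lemma IV.1(c), $\hat R=O(1)$. Also $\hat s=m_1\mathbf 1+o(1)$. By Lemma IV.1(b),

$$Z_k:=1+\frac{\hat R_k-m_2}{m_1}=1+\langle\mathbf 1,\hat\theta_k\rangle+o(1+\|\hat\theta_k\|). \tag{14}$$

By (4), $\sum_jz_ju_j=o(K)$, so $\sum_{j\in Q}z_j\bar u_j=-(m_1+o(1))K$. Since $|Q|=k+o(K)$ and $\bar u_j\le1$, the Cauchy–Schwarz inequality and (4) give $\hat R_k\ge m_2+m_1^2K/k-o(1)$. Equivalently,

$$Z_k\ge1+m_1K/k-o(1). \tag{15}$$

Every fixed nonempty open subset of the cube contains $u_i$ for at least $cK$ unselected true indices, and one of these has $e_i=o(1)$. We use this twice.

First take $u_i$ near each coordinate vector. Equation (3) gives $\|\hat\theta\|\le C(1+\hat h)$, and hence $\|\hat\theta\|\le C\hat h$ by Lemma IV.1(c).

Next take $u_i$ within distance $\beta$ of $\mathbf 1$. Lemma IV.1(d) and $x_i\ge1$ give

$$(1+T\beta+o(1))\,\hat h\ge1+\langle\mathbf 1,\hat\theta\rangle-\beta\|\hat\theta\|-o(1).$$

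Since $\beta>0$ is arbitrary, (14) implies $\hat h_k\ge(1-o(1))Z_k$. By (1),

$$\frac1{Z_{k+1}}-\frac1{Z_k}\ge\frac{\hat h_k^2}{m_1KZ_k^2}\ge\frac{1-o(1)}{m_1K}.$$

Summing gives $Z_{\lfloor tK\rfloor}\le m_1/(t-\varepsilon)+o(1)$. For small $\varepsilon$ this contradicts (15). ∎

## Appendix B: Proof of Lemma IV.4

(a) The variables $Y_l=u_l-1/2$ are independent, symmetric and log-concave. The sum $\langle u,\theta\rangle-\tau/2=\sum_l\theta_lY_l$ has the law of $\sum_l|\theta_l|Y_l$. For $\theta\ne0$, apply Proschan's theorem with weights proportional to $|\theta_l|$, and use $\sum_l|\theta_l|\ge|\tau|$.

(b) The inequality of arithmetic and geometric means gives $\lambda\le1$. For $v\ge1/2$, part (a) gives $\mathbb P(\langle u,\theta\rangle\le\tau v)\le F(v)$, which suffices.

Let $v<1/2$ and $\beta=\lambda\tau v$, and consider the convex set

$$\mathcal C(\theta)=\Big\{z\in\mathbb R^r:0\le z_l\le\theta_l\text{ for all }l,\ \sum_lz_l\le\beta\Big\}.$$

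The sets obtained by permuting $\theta$ all have the same volume, and their Minkowski average lies in $\mathcal C(\tau\mathbf 1/r)$. The Brunn–Minkowski inequality gives $\operatorname{vol}\mathcal C(\theta)\le\operatorname{vol}\mathcal C(\tau\mathbf 1/r)$. Therefore

$$\mathbb P(\langle u,\theta\rangle\le\beta)=\frac{\operatorname{vol}\mathcal C(\theta)}{\prod_l\theta_l}\le\frac{F(\lambda v)}\lambda\le F(v).$$

The last step holds because $F$ is convex on $[0,1/2]$ and $F(0)=0$. ∎

## References

[1] Y. C. Pati, R. Rezaiifar and P. S. Krishnaprasad, "Orthogonal matching pursuit: Recursive function approximation with applications to wavelet decomposition," *Proc. Asilomar Conf.*, 1993.

[2] S. Chen, S. A. Billings and W. Luo, "Orthogonal least squares methods and their application to non-linear system identification," *Int. J. Control*, vol. 50, 1989.

[3] J. A. Tropp and A. C. Gilbert, "Signal recovery from random measurements via orthogonal matching pursuit," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

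[4] A. Hashemi and H. Vikalo, "Accelerated orthogonal least-squares for large-scale sparse reconstruction," arXiv:1608.02549.

[5] S. Foucart, "Stability and robustness of weak orthogonal matching pursuits," in *Recent Advances in Harmonic Analysis and Applications*, Springer, 2013.

[6] J. Wang and B. Shim, "Exact recovery of sparse signals via orthogonal matching pursuit: How many iterations do we need?" arXiv:1211.4293.

[7] J. Kim, J. Wang and B. Shim, "On the fundamental recovery limit of orthogonal least squares," arXiv:1910.10976.

[8] W. J. Su, "When is the first spurious variable selected by sequential regression procedures?" arXiv:1708.03046.

[9] C. Soussen, R. Gribonval, J. Idier and C. Herzet, "Joint k-step analysis of orthogonal matching pursuit and orthogonal least squares," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

[10] S. Mukhopadhyay, P. Vashishtha and M. Chakraborty, "Signal recovery in uncorrelated and correlated dictionaries using orthogonal least squares," arXiv:1607.08712.

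[11] D. Foster, H. Karloff and J. Thaler, "Variable selection is hard," *Proc. COLT*, 2015.

[12] J. Chen, Z. Gao, Y. Jiang and R. S. Tsay, "Forward regression via Gram-Schmidt orthogonalization for ultra-high dimensional linear models," arXiv:2507.04668.

[13] G. Kapetanios, V. Sarafidis and A. Ventouri, "Model selection in high-dimensional linear regression using boosting with multiple testing," arXiv:2602.19705.

[14] J. A. Kelner, F. Koehler, R. Meka and D. Rohatgi, "Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps," arXiv:2402.15409.

[15] G. Elfving, "Optimum allocation in linear regression theory," *Ann. Math. Statist.*, vol. 23, 1952.

[16] A. Mielke and F. Theil, "On rate-independent hysteresis models," *Nonlinear Differential Equations Appl.*, vol. 11, 2004.

[17] F. Proschan, "Peakedness of distributions of convex combinations," *Ann. Math. Statist.*, vol. 36, 1965.

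[18] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. I, 2001.

[19] R. A. DeVore and V. N. Temlyakov, "Some remarks on greedy algorithms," *Adv. Comput. Math.*, vol. 5, 1996.
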